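# The number of fitness maxima in Fisher's geometric model as a Voronoi volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fisher's geometric model, $L$ random mutations displace a phenotype in an $n$-dimensional trait space with a single optimum. Park, Hwang and Krug derived the large-$L$ distribution of the number of local fitness maxima from an asymptotic calculation of all its moments. Here we prove their result by counting the maxima of a single landscape. For fixed $n$ and a wild type within distance $O(\sqrt L)$ of the optimum, the rescaled count is asymptotically a Gaussian factor times the average volume of a Voronoi cell. For $n=1$ this volume is a geometrically weighted sum of exponential variables, from which the limiting density can be read off. The proof applies to any centred mutation density with unit covariance that is continuous and positive at the origin, and also to the antiferromagnetic Hopfield model.

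## 1. Introduction

The ruggedness of a fitness landscape is commonly measured by its number $\mathcal N$ of local maxima. In Fisher's geometric model (FGM) [1], fitness is a single-peaked function of the phenotype. Multiple genotypic peaks arise nevertheless, because only a discrete set of phenotypes can be realised. In the language of spin systems, these peaks are the metastable states of an antiferromagnetic Hamiltonian.

The mean of $\mathcal N$ was studied by Hwang, Park and Krug [2]. The corresponding mean for number partitioning had been found by Ferreira and Fontanari [3], and Alyahya and Rowe [4] examined empirically how that count depends on the weights. The distribution of $\mathcal N$ in FGM was obtained by Park, Hwang and Krug [5], whose derivation is the only one known to us. They write each moment as a Fourier integral over $m$ genotypes, expand it around a saddle point, and evaluate the remaining ordered integrals for $n=1$. The density is then reconstructed using $q$-series identities and contour integration.

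Here we avoid this passage through the moments. A genotype is a maximum exactly when its phenotype lies in a small Voronoi cell, whose shape is fixed by the few shortest mutations. The other mutations spread the phenotypes smoothly across the cell. The number of maxima is therefore a density times a volume, and both factors have elementary limits.

The tools are standard. The bound on the size of the cell and the formula for its moments are familiar from stochastic geometry [6]. Fourier analysis of signed sums through a product of cosines has been used for number partitioning [7] and in discrepancy theory [8, 9], in [8] together with a small added noise. The sum of exponentials that appears for $n=1$ is a known exponential functional of the Poisson process [10].

Section 2 defines the model and states the theorem. Section 3 proves the product formula, and sections 4 and 5 read off the moments and the one-dimensional density. Section 6 summarises. The appendix, which is not needed for the theorem, treats two further formulae of [5].

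## 2. Fisher's geometric model

A genotype $\tau\in\{0,1\}^L$ has phenotype $z=Q+\sum_i\tau_i\xi_i\in\mathbb R^n$, where $Q$ is the wild type. It is a local maximum if changing any one $\tau_i$ increases $|z|$. The $\xi_i$ are i.i.d. with a density $p$ that has zero mean and identity covariance, and is continuous and positive at the origin. We fix $n$ and set

$$X_L=\kappa\,\frac{L^{1+n/2}}{2^L}\,\mathcal N,\qquad \kappa=(2\pi)^{n/2}p(0).$$

For the standard Gaussian density used in [5], $\kappa=1$. In the antiferromagnetic Hopfield model (AFHM), $\mathcal N$ instead counts the local minima of $|\sum_i s_i\xi_i|^2$ over $s\in\{\pm1\}^L$.

Angular brackets denote disorder averages, and $\|\cdot\|_m$ is the associated $m$-norm. We write $\mathrm P_s,\mathrm E_s$ for averages over independent uniform signs at fixed disorder, and $\mathbb P$ for the joint law of signs and disorder. Positive constants $A,c$ do not depend on $L$ and may change from line to line. Throughout, $L$ is large.

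Let $B(x)$ be the closed ball with centre $x$ and radius $|x|$. The Voronoi cell of the origin with respect to a set of points consists of those $x$ for which $B(x)$ contains none of the points. It is convex. For a Poisson process $\{\zeta_j\}$ of unit intensity in $\mathbb R^n$, define

$$V=\mathrm E_s\operatorname{vol}\big(\text{Voronoi cell of the origin with respect to }\{s_j\zeta_j\}\big).$$

Only the signs are averaged, so $V$ is random. It is positive, and since $\{s_j\zeta_j\}$ is again a Poisson process, $\langle V\rangle=\int e^{-\operatorname{vol}B(y)}dy=1$.

**Theorem.** *Let $L\to\infty$ at fixed $n$, with $Q/\sqrt L\to q\in\mathbb R^n$.*

*(i) $X_L$ converges in distribution, and with all positive integer moments, to*

$$X=2^n\,V\,e^{-|G+2q|^2/2},\tag{1}$$

*where $G$ is a standard Gaussian vector independent of $V$. For the AFHM the same holds with limit $2^nV$.*

*(ii) The moments are $\langle X^m\rangle=\mu_m\exp\big(-\frac{2m}{m+1}|q|^2\big)$, where*

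$$\mu_m=\frac{2^{nm}}{(m+1)^{n/2}}\int_{\mathbb R^{nm}}e^{-\lambda(y)}dy,\qquad \lambda(y)=2^{-m}\sum_{a\in\{\pm1\}^m}\operatorname{vol}\bigcup_{\alpha=1}^mB(a_\alpha y_\alpha).\tag{2}$$

*(iii) Let $n=1$ and $q=0$, and write $(b;b)_l=\prod_{k=1}^l(1-b^k)$ and $S=1/(\frac12;\frac12)_\infty$. Then*

$$\mu_m=\frac{m!}{\sqrt{m+1}\,(\frac12;\frac12)_m},$$

*and $X$ has the density*

$$P(x)=S\sum_{l=0}^\infty\frac{2^l}{(2;2)_l}\,\psi(2^lx),\qquad \psi(x)=\int_0^\infty\frac{\exp(-xe^t)}{\sqrt{\pi t}}\,dt,\qquad x>0.\tag{3}$$

*For the AFHM, $\psi(x)$ is replaced by $e^{-x}$.*

## 3. Number of maxima in a single landscape

### 3.1. Maxima and Voronoi cells

In terms of $s_i=2\tau_i-1$, the phenotype is

$$z(s)=\frac{\sqrt L}{2}G_L+\frac12\sum_is_i\xi_i,\qquad G_L=\frac{2Q+\sum_i\xi_i}{\sqrt L}.$$

The AFHM is obtained by setting $G_L=0$. Changing site $i$ moves $z$ to $z-s_i\xi_i$. Hence $s$ is a maximum exactly when $B(z(s))$ contains none of the $s_i\xi_i$, which is the criterion of [2, 5]. If $C(s)$ denotes the Voronoi cell of the origin with respect to $\{s_i\xi_i\}$, this reads

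$$2^{-L}\mathcal N=\mathrm P_s\big(z(s)\in C(s)\big).\tag{4}$$

Put $r=L^{-2/(3n)}$. Call a mutation *short* if $|\xi_i|\le2r$ and *long* otherwise. The number $M$ of short mutations is binomial with mean of order $L^{1/3}$, so $\|M\|_m=O(L^{1/3})$ for every $m$. Define

$$K(s)=C(s)\cap\{|x|\le r\},\qquad V_L=Lp(0)\,\mathrm E_s\operatorname{vol}K(s).$$

All points of $B(x)$ have norm at most $2|x|$. Therefore **$K(s)$ depends only on the short mutations and their signs.** We will show that, for every $m$,

$$\big\|X_L-2^nV_L\,e^{-|G_L|^2/2}\big\|_m\to0.\tag{5}$$

### 3.2. Volume of the cell

**Lemma 1.** *We have $\mathbb P(K\ne C)\le Ae^{-cL^{1/3}}$, and every moment of $V_L$ is bounded in $L$. Moreover $(G_L,V_L)\to(G+2q,V)$ in distribution.*

*Proof.* Fix a finite set of unit vectors $e$ such that every unit vector is within distance $\frac12$ of one of them. If $C$ contains a point of norm at least $t$, then by convexity it contains a point $x$ of norm $t$. The ball $B(x)$ is free of the points $s_i\xi_i$, and it contains one of the balls with centre $te$ and radius $t/2$. The $s_i\xi_i$ are i.i.d., with density bounded below near the origin. A union bound thus gives

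$$\mathbb P(C\text{ contains a point of norm}\ge t)\le Ae^{-cLt^n},\qquad 0<t\le r.\tag{6}$$

Taking $t=r$ proves the first claim. Comparing $K$ with balls centred at the origin, (6) also gives $\mathbb P(L\operatorname{vol}K>v)\le Ae^{-cv}$ for all $v>0$. By Jensen's inequality the moments of $V_L$ are bounded.

Next, measure lengths in units of $\epsilon=(Lp(0))^{-1/n}$. Let $V_{L,T}$ and $V^{(T)}$ be defined like $V_L$ and $V$, but counting only the part of the cell within $T$ units of the origin. They are one and the same function of the points within $2T$ units.

On that ball each $\xi_i/\epsilon$ has density $(1+o(1))/L$, uniformly. So the number of points in the ball is asymptotically Poisson, and their positions are asymptotically uniform, both in total variation. Hence $V_{L,T}\to V^{(T)}$ in distribution. As $T\to\infty$ we have $V^{(T)}\uparrow V$, while by (6)

$$\langle|V_L-V_{L,T}|\rangle\le A\int_{|y|>T}e^{-c|y|^n}dy\to0$$

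uniformly in $L$. It follows that $V_L\to V$ in distribution.

Finally, $G_L\to G+2q$ by the central limit theorem. Replace each short mutation by a fresh sample of $p$ conditioned to be long. The new sequence is independent of the original short mutations, and hence of $V_L$. The replacement changes $G_L$ by $O(\langle M\rangle/\sqrt L)=o(1)$ in mean. The two limits therefore hold jointly and are independent. ∎

### 3.3. Density of phenotypes

Let $U=\frac12\sum_{i\text{ long}}s_i\xi_i$, and let $g(x)=(2/\pi L)^{n/2}e^{-2|x|^2/L}$. The next lemma shows that, at fixed disorder, $g$ describes $U$ even on the scale of the cell.

**Lemma 2.** *There is a function $\Delta$ of the disorder, with $\|\Delta\|_m\to0$ for every $m$, such that every convex set $D$ of diameter at most $2$ satisfies*

$$L^{n/2}\Big|\mathrm P_s(U\in D)-\int_Dg\Big|\le\Delta\operatorname{vol}D+A(\Delta+1)L^{-2}.\tag{7}$$

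*Proof.* Let $\eta$ be an independent vector with a fixed smooth density supported in the unit ball. Its characteristic function $\chi$ is integrable. At fixed disorder, let $f$ be the density of $U+L^{-2}\eta$. Fourier inversion with wave vector $2u/\sqrt L$ gives

$$L^{n/2}\sup|f-g|\le\Delta:=\int_{\mathbb R^n}\Big|\chi(2uL^{-5/2})\,\Phi(u)-e^{-|u|^2/2}\Big|\,du,\qquad \Phi(u)=\prod_{i\text{ long}}\cos\frac{u\cdot\xi_i}{\sqrt L}.$$

Let $D^+$ and $D^-$ be obtained by enlarging and shrinking $D$ by the distance $L^{-2}$. Then $\mathrm P_s(U\in D)$ lies between $\int_{D^-}f$ and $\int_{D^+}f$. A convex set of diameter at most $2$ has bounded surface area, so $\operatorname{vol}(D^+\setminus D^-)\le AL^{-2}$. Since $L^{n/2}g\le1$, this proves (7).

It remains to estimate $\Delta$. Because $p$ has finite variance, $\max_i|\xi_i|/\sqrt L\to0$ and $L^{-1}\sum_{i\text{ long}}(u\cdot\xi_i)^2\to|u|^2$ in probability. Thus $\Phi(u)\to e^{-|u|^2/2}$ in probability for each $u$. The integrand of $\Delta$ is bounded by $2$, so it tends to zero in every $m$-norm.

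Now choose a fixed ball, away from the origin, on which $p$ is bounded below. Mutations in this ball are long, and the integral of $\sin^2(k\cdot\xi)$ over it is at least $c\min(|k|^2,1)$. By independence of the mutations, for $m\ge2$,

$$\langle|\Phi(u)|^m\rangle\le\langle\Phi(u)^2\rangle\le\big(1-c\min(|u|^2/L,1)\big)^L\le e^{-c\min(|u|^2,L)}.$$

By Minkowski's inequality, $\|\Delta\|_m$ is at most the integral of the $m$-norm of the integrand. The region $|u|\le\sqrt L$ contributes $o(1)$ by dominated convergence. The remaining region contributes $O(L^{5n/2}e^{-cL/m})+o(1)$, because $\chi$ is integrable. ∎

### 3.4. Density times volume

Fix the disorder and the signs of the short mutations. Then $K$ is a fixed convex set, and

$$z=w+U,\qquad w=\frac{\sqrt L}{2}G_L+\frac12\sum_{i\text{ short}}s_i\xi_i .$$

Apply Lemma 2 to $D=K-w$. For $x\in D$, the vector $2x/\sqrt L$ is within $2(M+1)/\sqrt L$ of $-G_L$. Consequently

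$$\big|\kappa L^{n/2}g(x)-2^np(0)\,e^{-|G_L|^2/2}\big|\le A(M+1)/\sqrt L .$$

Averaging over the short signs, we obtain

$$\Big|\kappa L^{1+n/2}\,\mathrm P_s(z\in K)-2^nV_Le^{-|G_L|^2/2}\Big|\le A\Big(\Delta+\frac{M+1}{\sqrt L}\Big)V_L+A\,\frac{\Delta+1}{L}.$$

The right-hand side tends to zero in every $m$-norm, by the Cauchy–Schwarz inequality. Replacing $K$ by $C$ changes the probability by at most $\mathrm P_s(K\neq C)$, whose $m$th moment is at most $Ae^{-cL^{1/3}}$. In view of (4), this proves (5).

By Lemma 1, $2^nV_Le^{-|G_L|^2/2}$ converges in distribution to (1). All its moments are bounded, so they converge too. Together with (5), this proves part (i) for FGM. The proof of (5) is unchanged when $G_L=0$, which gives the AFHM.

## 4. Moments

The two factors in (1) are independent, and a Gaussian integral gives

$$\big\langle e^{-m|G+2q|^2/2}\big\rangle=(m+1)^{-n/2}\exp\Big(-\frac{2m}{m+1}|q|^2\Big).$$

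To express $V^m$, give each Poisson point $m$ independent signs $a=(a_1,\dots,a_m)$, which defines $m$ cells. The points $y_1,\dots,y_m$ lie in their respective cells exactly when no marked point $(\zeta,a)$ satisfies $\zeta\in\bigcup_\alpha B(a_\alpha y_\alpha)$. The number of such marked points is Poisson with mean $\lambda(y)$. Fubini's theorem gives $\langle V^m\rangle=\int e^{-\lambda(y)}dy$, and part (ii) follows.

## 5. Exact distribution in one dimension

### 5.1. The cell as a sum of exponentials

For $n=1$, order the Poisson points by absolute value. Then $|\zeta_k|=\frac12(E_0+\dots+E_{k-1})$, where the $E_l$ are independent exponential variables of unit mean.

The right end of the cell is $|\zeta_k|/2$, where $k$ is the first index with $s_k\zeta_k>0$. This index equals $k$ with probability $2^{-k}$. The left end is symmetric, so $V=\sum_{k\ge1}2^{-k}|\zeta_k|$. For $q=0$ we arrive at

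$$\boxed{\,X=e^{-G^2/2}\,Y,\qquad Y=2V=\sum_{l=0}^\infty2^{-l}E_l\,}\tag{8}$$

and the limit for the AFHM is $Y$ itself.

The Laplace transform $F(t)=\langle e^{-tY}\rangle=\prod_{l\ge0}(1+2^{-l}t)^{-1}$ obeys

$$(1+t)F(t)=F(t/2).\tag{9}$$

Comparing Taylor coefficients gives $(1-2^{-m})\langle Y^m\rangle=m\langle Y^{m-1}\rangle$. Hence $\langle Y^m\rangle=m!/(\frac12;\frac12)_m$, which yields the stated $\mu_m$.

### 5.2. Probability density

By partial fractions, the finite sum $\sum_{l\le J}2^{-l}E_l$ has density

$$\sum_{l=0}^J2^le^{-2^ly}\prod_{\substack{0\le j\le J\\ j\ne l}}\frac1{1-2^{l-j}}=\sum_{l=0}^J\frac{2^le^{-2^ly}}{(2;2)_l\,(\frac12;\frac12)_{J-l}},\qquad y>0.$$

The coefficients of the densities $2^le^{-2^ly}$ are bounded by the summable sequence $S/|(2;2)_l|$. We may therefore let $J\to\infty$, and find that $Y$ has density

$$P_Y(y)=S\sum_{l=0}^\infty\frac{2^le^{-2^ly}}{(2;2)_l}.$$

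The variable $t=G^2/2$ has density $e^{-t}/\sqrt{\pi t}$. Hence $X=e^{-t}Y$ has density

$$P(x)=\int_0^\infty\frac{P_Y(xe^t)}{\sqrt{\pi t}}\,dt,\tag{10}$$

which is (3). This completes the proof of the theorem. ∎

### 5.3. Asymptotic behaviour

The two tails found in [5] follow quickly. For $x\to\infty$, the term $l=0$ dominates (3), and $P(x)\sim Se^{-x}/\sqrt x$.

For $x\to0$, substitute $y=xe^t$ in (10). The density of $E_0+E_1/2$ is at most $2y$, and hence so is $P_Y(y)$. The range $y\le\sqrt x$ therefore contributes $O(\sqrt{x|\ln x|})$. Dominated convergence on the rest gives $P(x)\sim\langle1/Y\rangle/\sqrt{\pi|\ln x|}$. By (9) and Frullani's integral,

$$\langle1/Y\rangle=\int_0^\infty F(t)\,dt=\int_0^\infty\frac{F(t/2)-F(t)}{t}\,dt=\ln2 .$$

## 6. Summary and discussion

Equation (5) identifies two sources of the fluctuations of $\mathcal N$ at fixed $n$. The sum of all mutations determines how far the centre of the cloud of phenotypes lies from the optimum. The shortest mutations determine how close to the optimum a phenotype must be in order to form a peak. In the AFHM the cloud is always centred, so only the second source is present. This explains why small values of $X$ are so much more frequent in FGM.

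For $n=1$, the integral over an infinite product in Appendix E of [5] can now be recognised as the characteristic function of (8). The partial fractions of section 5.2 correspond to the residues computed there. We have not addressed the $O(1/L)$ corrections or the joint limit $n,L\to\infty$ that are also discussed in [5].

## Appendix. Distant wild types and pairs of maxima

In this appendix $p$ is standard Gaussian and $|Q|=o(L)$. If $|Q|/\sqrt L\to\infty$, then (5) shows that $X_L\to0$, and its moments come from rare landscapes. These moments, and the pair correlation of [5], can be obtained by Gaussian conditioning.

**Fixed genotypes.** Take $m$ genotypes, and let $\tau_i\in\{0,1\}^m$ now denote their column of entries at site $i$. Let $\pi_a$ be the fraction of sites with sign column $a\in\{\pm1\}^m$. Call the tuple *balanced* if all $\pi_a\ge\theta$, for a fixed $\theta>0$.

The $m$ phenotypes have a joint Gaussian density $\phi$, with covariance $\Gamma\otimes I_n$, where $\Gamma=\sum_i\tau_i\tau_i^{\mathsf T}$. For balanced tuples $\Gamma\ge\theta LI$, so $\phi(0)=e^{-o(L)}$. Define $\lambda_\pi$ as in (2), with weights $\pi_a$ in place of $2^{-m}$. We claim that the probability that all $m$ genotypes are maxima satisfies

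$$P_m\sim\epsilon^{nm}\phi(0)\int e^{-\lambda_\pi(y)}dy\tag{A.1}$$

uniformly over balanced tuples. The integral is continuous in $\pi$, since $\lambda_\pi(y)\ge\max_\alpha\operatorname{vol}B(y_\alpha)$. By passing to subsequences we may assume that $\pi$ converges.

Condition on the phenotypes being $x=(x_1,\dots,x_m)$. The $\xi_i$ are then jointly Gaussian, with means $b_i=O((|x|+|Q|)/L)$ and covariances $(\delta_{ij}-H_{ij})I_n$. Here $H_{ij}=\tau_i^{\mathsf T}\Gamma^{-1}\tau_j$ is positive semidefinite, with entries $O(1/L)$. Call site $i$ *bad* if $\xi_i\in\bigcup_\alpha B(s_{i\alpha}x_\alpha)$, and let $h(x)$ be the conditional probability that no site is bad. Then $P_m=\int\phi h$.

For $x=\epsilon y$ with $y$ fixed, any $j$ distinct mutations have joint density $(1+o(1))p(0)^j$ on their bad sets, uniformly. The $j$th factorial moment of the number of bad sites therefore tends to $\lambda_\pi(y)^j$. This number is thus asymptotically Poisson, and $h(\epsilon y)\to e^{-\lambda_\pi(y)}$.

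For an upper bound, retain only the first $\lfloor cL\rfloor$ sites, with $c$ so small that the corresponding block of $H$ has trace at most $\frac12$. That block of $I-H$ is at most $I$ and has determinant at least $\frac12$. The joint density of these mutations is therefore at most $2^{n/2}\prod_ip(\xi_i-b_i)$. For $|x|\le L$ the $b_i$ are bounded, so

$$h(x)\le A\exp\big(-cL\min(|x|,1)^n\big).$$

Also $\int_{|x|>L}\phi\le Ae^{-cL}$. Hence the region $|x|>1$ is negligible. On $|x|\le1$ we have $\phi(x)/\phi(0)\to1$ uniformly, and dominated convergence proves (A.1).

**Moments.** Choose the $m$ genotypes at random, and take $\theta=2^{-m-1}$. Any fixed deviation of $\pi$ from the uniform weights has exponentially small probability, which is negligible against $e^{-o(L)}$. Write

$$\Gamma=\tfrac L4(I+\mathbf 1\mathbf 1^{\mathsf T})+\sqrt L\,W .$$

By Hoeffding's inequality, $W$ has Gaussian tails uniformly in $L$. The first matrix has determinant $(L/4)^m(m+1)$, so (A.1) gives

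$$\langle X_L^m\rangle\sim\mu_m\,\mathrm E_s\Big[\exp\big(-\tfrac12|Q|^2\,\mathbf 1^{\mathsf T}\Gamma^{-1}\mathbf 1\big);\ \text{balanced}\Big].$$

With $\beta=|Q|^2L^{-3/2}$, the exponent equals $-\frac{2m}{m+1}|Q|^2/L+O(\beta\|W\|)$. Therefore

$$\ln\langle X_L^m\rangle=\ln\mu_m-\frac{2m}{m+1}\frac{|Q|^2}{L}+O(\beta+\beta^2)+o(1).\tag{A.2}$$

For $|Q|\propto L^\gamma$, this proves equation (27) of [5] as an asymptotic equivalence when $\gamma<\frac34$. For $\frac34\le\gamma<1$ it proves that equation to leading order in the exponent.

The distinction is necessary. For $m=1$ and $|Q|=bL^{3/4}$, the correction to the exponent is $2b^2W+o(1)$, where $W$ is asymptotically Gaussian with variance $\frac14$. This produces an extra factor $e^{b^4/2}$.

**Pairs.** Let $n=1$ and $Q=0$. Consider a balanced pair with $d_1$ and $d_2$ mutations, of which $u$ are shared, at Hamming distance $d_{12}$. Then $\det\Gamma=d_1d_2-u^2$, and

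$$\lambda_\pi(y)=2\max_\alpha|y_\alpha|+2v\min_\alpha|y_\alpha|,$$

where $v=d_{12}/L$ if $y_1y_2>0$ and $v=1-d_{12}/L$ otherwise. Each quadrant contributes $1/(2+2v)$ to the integral in (A.1). For $m=1$ that integral equals $1$. We obtain

$$P_1\sim\frac1{L\sqrt{d_1}},\qquad P_2\sim\frac{3}{(L+d_{12})(2L-d_{12})\sqrt{d_1d_2-u^2}},$$

which are equations (61) and (62) of [5], here for balanced pairs.
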